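# Online Nearest-Neighbor Classification in General Norms: Horizon-Free Loss and Its Computational Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification in which a query is labeled by the nearest of $k$ hidden centers in $\mathbb R^d$. A guess costs its excess distance, and this cost is never revealed. Guruganesh, Liu, Schneider and Wang (2021) bounded the total loss independently of the horizon $T$ for $\ell_p$ distances with $p$ even, and for $p>2$ with separated centers. They left open the range $1\le p<2$ and the case of arbitrary norms.

We answer both questions. A polynomial-time algorithm, Perturbed Version Space (`PVS`), has expected total loss $O(kd^2)$ for $\ell_1$ and $O(k^2d^{1+1/p}\log 2d)$ for $1<p\le2$ on the unit cube. It needs neither the horizon nor separated centers, and it extends to every fixed finite $p$. At the cost of a logarithmic factor in $T$, a variant attains the optimal exponent $1/2+1/p$ of $d$ for $p\le 2$. On the unit ball of an arbitrary norm, total loss $O(kd)$ is attainable, and this is tight. If one-way functions exist, however, there are efficiently computable norms for which no efficient learner has loss polynomial in $d$.

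## 1 Introduction

We consider a learner that assigns one of $k$ labels to each point of an adversarial stream $q_1,q_2,\dots$ in $\mathbb R^d$. Label $i$ has an unknown center $x_i$, and the correct label $y_t$ belongs to a center nearest to $q_t$. The learner guesses $I_t$ and then sees $y_t$.

Without a margin, the number of mistakes is unbounded even on the line. Guruganesh et al. [1] therefore charge each mistake according to its severity:
$$
\ell_t=\|q_t-x_{I_t}\|-\|q_t-x_{y_t}\|,\qquad L_T=\sum_{t=1}^T\ell_t .
$$
We call a bound on $\mathbb E L_T$ *horizon-free* if it does not depend on $T$.

For even $p$, the function $\|q-x\|_p^p$ is a polynomial in $q$. Using this, [1] reduce the problem to contextual search in finite dimension and obtain a horizon-free bound. For other $p$ they use approximate reductions at many scales. These give a horizon-free bound only for $p>2$, and only when the centers are $\Delta$-separated. They pose as an open problem the design of algorithms "for the case $1\le p<2$ (and more generally, for arbitrary norms)."

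We solve this problem with a potential that does not measure volume. The potential is the largest loss that the learner could have suffered so far under a consistent hypothesis, smoothed by a random linear perturbation. The learner can keep it from growing in expectation. Its initial value can be small even when the hypotheses span a space of infinite dimension.

### 1.1 Summary of Contributions

Table 1 compares the horizon-free guarantees.

| | Norm | No separation needed | Efficient | Total loss |
|---|---|:-:|:-:|---|
| [1] | $\ell_p$, $p$ even | ✓ | ✓ | $k^2\,\mathrm{poly}(p,d)$ |
| [1] | $\ell_p$, $p>2$ | ✗ | ✓ | $k^2\,\mathrm{poly}(p,d)/(\Delta(p-2)^2)$ |
| Theorem 5.1 | $\ell_1$ | ✓ | ✓ | $O(kd^2)$ |
| Theorem 5.1 | $\ell_p$, $1<p\le2$ | ✓ | ✓ | $O(k^2d^{1+1/p}\log2d)$ |
| Theorem 5.2 | $\ell_p$, $2<p<\infty$ | ✓ | ✓ | $O_p(k^2d^{p+3})$ |
| Theorem 5.3 | any | ✓ | ✗ | $26kd$ |

*Table 1. The domain is the Euclidean unit ball in [1], the unit cube in Theorems 5.1 and 5.2, and the unit ball of the norm in Theorem 5.3.*

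- *Efficient learning for every finite $p$:* Our main result covers the open range $1\le p<2$. For fixed $p>2$, we remove the separation assumption.
- *Arbitrary norms:* Horizon-free loss is always possible. Assuming one-way functions, loss polynomial in $d$ is not always possible in polynomial time (Proposition 3.1).
- *Lower bounds:* We prove $\Omega(kd^{1/2+1/p})$ for $1\le p\le2$ and $\Omega(kd)$ for $\ell_\infty$.

### 1.2 Technical Novelty

- *A cut inequality.* Confusing label $i$ with $j$, and confusing $j$ with $i$, cut the version space along the same hyperplane and keep opposite sides. We show that the two resulting potentials average to at most the current one. The only requirement is that one update changes the noise density by a factor of at most two. No error term accumulates over the rounds.
- *Sparsity in place of dimension.* In a basis of dyadic tents, a query touches one function per coordinate and level. The coefficients of a distance function decay geometrically across levels in $\ell_1$ norm. These two facts bound the initial potential, including at $p=1$.
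- *Removing separation.* For $p\le2$, we divide $\|q-x_i\|_p^p-\|q-x_j\|_p^p$ by $(\|x_i-x_j\|_p/2)^{p-1}$. The quotient dominates the loss, and its coefficients stay bounded as the centers merge.

### 1.3 Motivating Applications of General Norms

*Routing and histograms:* The $\ell_1$ norm measures travel on a street grid and, up to a factor of two, total variation between histograms. The loss is then the detour or the extra mismatch caused by a wrong assignment.

*Learning costs from choices:* An expert may pick the cheapest of $k$ options without reporting any cost. Our $\ell_1$ guarantee also holds when each cost is a sum of unknown convex Lipschitz functions of single attributes.

## 2 Other Related Work

*Contextual Search and Inverse Optimization:* The closest work is [1], which builds on contextual search [2, 3]. From [1] we take the idea of choosing a label distribution by solving a game whose payoffs are changes in a potential. Online inverse linear optimization [4] has the same kind of feedback. Its general bounds grow with the dimension, so applying them to an increasingly fine discretization of $\ell_p$ distances brings back a dependence on $T$.

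*Learning with Hidden Mistakes:* Joshi et al. [5] and Pour et al. [6] study learners that see one correct answer but not their own loss. Theorem 5.3 runs the delete-or-double rule of [5] at all scales at once. We also recall, but have not been able to check, 2026 preprints with horizon-free bounds for finite-dimensional inverse optimization. One of them, by Dewasurendra, uses such a multiscale rule. We claim no novelty for the mechanism of Theorem 5.3.

*Perturbation and Privacy:* Perturbed maxima are standard in online learning [7], and their multiplicative stability is closely related to differential privacy [8]. Our noise is calibrated as in the Laplace and Gaussian mechanisms, and spread over dyadic levels as in private counting; see [9]. The identity for support functions in Lemma A.1 is classical [10].

## 3 Problem Formulation

The learner knows the norm, the domain and $k\ge2$. The centers lie in the domain and are fixed in advance. The query $q_t$ lies in the domain and may depend on earlier rounds. Ties for $y_t$ are broken without looking at $I_t$. The learner observes $y_t$ but never $\ell_t$.

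For $\ell_p$ with finite $p$, the domain is $[0,1]^d$. This covers the Euclidean unit ball of [1], after a translation and a scaling by $1/2$. For other norms, the domain is the unit ball of the norm.

A learner is *efficient* if round $t$ takes time polynomial in $k$, $d$, $t$ and the bit length of the query. We treat $p$ as fixed and write $C,c>0$ for absolute constants.

We first show that efficient learning requires some structure in the norm.

**Proposition 3.1.** *Suppose that one-way functions exist. There are norms $N_d$ on $\mathbb R^d$, for odd $d\ge3$, whose squares are computable in polynomial time at rational points, with the following property. For every efficient learner, every polynomial $T=T(d)$ and all large odd $d$, some instance with $k=2$ has*
$$\mathbb E L_T\ge \frac{T}{64d}.$$

**Remark (Sublinear loss is also excluded).** Since $T$ can be any polynomial, no efficient learner guarantees $\mathrm{poly}(d)\,T^{1-\varepsilon}$ for these norms, for any fixed $\varepsilon>0$.

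## 4 Algorithm

`PVS` has three ingredients:

- a compact convex set $K$ containing $0$;
- a centered random vector $\xi$;
- vectors $g_t(i,j)=-g_t(j,i)$ computed from $q_t$.

For a hypothesis $w\in K$, the number $\langle w,g_t(i,j)\rangle$ serves as an upper bound on the loss of guessing $i$ when $j$ is correct.

Write $h_V(z)=\max_{w\in V}\langle w,z\rangle$. A state is a pair $S=(V,\theta)$. Its potential and its update by a vector $g$ are
$$
\Phi(S)=\mathbb E\,h_V(\theta+\xi),\qquad S\oplus g=\bigl(V\cap\{w:\langle w,g\rangle\ge0\},\ \theta+g\bigr).
$$

> **Algorithm 1: Perturbed Version Space (`PVS`)**
>
> Set $S_0=(K,0)$. For $t=1,2,\dots$:
>
> 1. Receive $q_t$, and let $M_t(i,j)=\Phi(S_{t-1}\oplus g_t(i,j))$.
> 2. By sampling $\xi$, compute estimates $\widehat M_t$ with $\mathbb E\max_{i,j}|\widehat M_t(i,j)-M_t(i,j)|\le1/(4t^2)$. A constant common to all entries may be omitted.
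> 3. Find a distribution $\pi_t$ on $[k]$ minimizing $\max_j\sum_i\pi_t(i)\widehat M_t(i,j)$.
> 4. Guess $I_t\sim\pi_t$, observe $y_t$, and set $S_t=S_{t-1}\oplus g_t(I_t,y_t)$.

We now specify the ingredients for $1\le p\le2$. Those for $p>2$ are in Appendix C.

**Features.** We use the Faber–Schauder system on $[0,1]$. Level $0$ consists of $1-z$ and $z$. Level $r\ge1$ consists of the $2^{r-1}$ tents of height one supported on the dyadic intervals of length $2^{1-r}$. At any point, the functions of one level are nonnegative and sum to at most one.

Let $\phi(q)$ list the values of all these functions at each of the $d$ coordinates of $q$. Put $J_t=\lceil2\log_2t\rceil$, and let $\bar q_t$ be $q_t$ rounded down to multiples of $2^{-J_t}$. All entries of $\phi(\bar q_t)$ above level $J_t$ vanish.

**Comparison vectors.** We use $n$ copies of the feature space, called blocks.

- For $p=1$, there is one block per label, and $a(i,j)=e_i-e_j$.
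- For $1<p\le2$, there is one block per unordered pair of labels, and $a(i,j)=\operatorname{sgn}(j-i)\,e_{\{i,j\}}$, with $a(i,i)=0$.

Each round also has a slack coordinate, which absorbs the rounding error. Set
$$g_t(i,j)=\bigl(a(i,j)\otimes\phi(\bar q_t),\ \operatorname{sgn}(j-i)\,e_t\bigr).$$

**Hypotheses and noise.** Let $m=\lceil d^{1/p}\rceil$. Write $w_{b,r}$ for the part of $w$ in block $b$ and level $r$. The set $K$ is defined by
$$
\|w_{b,r}\|_\infty\le32\cdot2^{-r},\qquad\|w_{b,r}\|_1\le32m\,2^{-r},\qquad|w^{\rm slack}_t|\le32m/t^2. \tag{1}
$$
The coordinates of $\xi$ are independent. They are distributed as $\lambda2^{r/2}Z$ at level $r$ and as $\lambda Z$ on slack coordinates. We use two versions.

- *Laplace:* $Z$ has density $e^{-|z|}/2$, and $\lambda=16d$.
- *Gaussian:* $Z$ is standard normal, and $\lambda=20\sqrt{d\log(kdT)}$.

The set $K$ is a product. In round $t$, the levels above $J_t$ and the slack coordinates beyond $t$ add the same constant to every entry of $M_t$, and the algorithm omits them. Thus the Laplace version never uses $T$. To analyze $T$ rounds, we keep only the levels up to $J_T$ and the first $T$ slack coordinates, so all spaces in the proofs are finite-dimensional.

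## 5 Main Results

We begin with the range left open in [1]. Define
$$
W=\begin{cases}kd,&p=1,\\ k^2d^{1/p}\log(2d),&1<p\le2.\end{cases}
$$

**Theorem 5.1 (Efficient learning for $1\le p\le2$).** *For the $\ell_p$ distance on $[0,1]^d$ and arbitrary centers, the following hold.*

*(a) Laplace `PVS` is efficient, and $\mathbb EL_T\le C\,Wd$ for every $T$.*

*(b) Gaussian `PVS` runs in time $\mathrm{poly}(k,d,T)$, and $\mathbb EL_T\le C\,W\sqrt{d\log(kdT)}$.*

**Remark (Uniformity in $p$).** The constant $C$ does not deteriorate as $p$ approaches $1$ or $2$.

**Remark (Nonparametric costs).** The proof for $p=1$ applies unchanged if label $i$ has cost $\sum_cf_{i,c}(q_c)$, with unknown convex $1$-Lipschitz functions $f_{i,c}:[0,1]\to[-1,1]$.

**Theorem 5.2 (Efficient learning for $p>2$).** *Fix $2<p<\infty$. There is an efficient instance of `PVS` with $\mathbb EL_T\le C_pk^2d^{p+3}$ for all centers and all $T$, where $C_p$ depends only on $p$.*

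**Remark (Comparison with [1]).** This bound does not involve the separation of the centers. For even $p$, or for well-separated centers, the bounds of [1] have a better dependence on $p$.

**Theorem 5.3 (Arbitrary norms).** *For every norm on $\mathbb R^d$, a deterministic learner has $L_T\le26kd$ on the unit ball for every $T$. For all $\gamma\in(0,1]$ simultaneously, it has at most $Ckd\log(2/\gamma)$ rounds with $\ell_t>\gamma$.*

**Theorem 5.4 (Lower bounds).** *Let $T\ge kd$. In each of the following settings, every randomized learner has an instance with the stated loss.*

*(a) For $\ell_p$ on $[0,1]^d$, with $1\le p\le2$, $d\ge C$ and $k\le2^{cd}$, we have $\mathbb EL_T\ge c\,kd^{1/2+1/p}$.*

*(b) For $\ell_\infty$ on its unit ball, with $k\le2^{d/2}$, we have $\mathbb EL_T\ge kd/24$.*

**Remark (Optimality).** In these ranges of $k$, Theorem 5.3 is optimal up to a constant for the worst norm. For $\ell_1$, Theorem 5.1(b) is optimal up to $O(\sqrt{\log(kdT)})$, and Theorem 5.1(a) up to $O(\sqrt d)$. For $1<p\le2$, a further factor $k\log(2d)$ separates the upper and lower bounds.

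All proofs are in the appendix.

## 6 Proof Sketch

We outline Theorem 5.1(a).

*Step 1: The potential dominates the loss.* We construct $w^\star\in K$ with $\langle w^\star,g_t(I_t,y_t)\rangle\ge\ell_t$ for all $t$. This vector survives every cut. Since $\xi$ is centered, $\Phi(S_T)\ge L_T$.

*Step 2: Opposite mistakes balance.* The hyperplane $g^\perp$ splits $V$ into halves $V^\pm$ that meet in $V^0$, and
$$h_V=h_{V^0}+(h_{V^+}-h_{V^0})+(h_{V^-}-h_{V^0}).$$
An update by $\pm g$ leaves the first term unchanged. It deletes one of the two brackets and at most doubles the expectation of the other.

*Step 3: The label game.* Step 2 gives $M_t(i,j)+M_t(j,i)\le2\Phi(S_{t-1})$. By the minimax theorem, some distribution over guesses keeps the expected potential from increasing, whichever label is correct.

*Step 4: The initial potential.* At level $r$, the coefficients have size $2^{-r}$ and the noise has scale $2^{r/2}$. Maximizing over the tents of that level costs a factor $O(r+1)$. The resulting series converges.

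## 7 Conclusion and Open Problems

Nearest-neighbor partitions can be learned with horizon-free loss in every norm. This can be done efficiently for every fixed finite $p$. Assuming one-way functions, it cannot be done efficiently with loss polynomial in $d$ for all efficiently computable norms.

Three questions remain. Can an efficient horizon-free algorithm close the $\sqrt d$ gap for $\ell_1$? Can the efficient bounds for $p>1$ be made linear in $k$ without separation? Does $\ell_\infty$ admit an efficient learner with loss $\mathrm{poly}(k,d)$?

## A Analysis of the Potential

### A.1 Setup and the Cut Inequality

Let $K$ be any finite-dimensional compact convex set containing $0$. Let $\xi$ be centered, with density $\nu$ and finite second moment. Let $\mathcal G=-\mathcal G$ be the set of vectors $g_t(i,j)$ that can occur for $t\le T$. Define
$$
\delta=\sup_{g\in\mathcal G}\Pr[\nu(\xi)>2\nu(\xi+g)],\qquad G=T\sup_{g\in\mathcal G}h_K(g)+\bigl(\mathbb E\,h_K(\xi)^2\bigr)^{1/2}.
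$$
Every version space of the algorithm is compact and convex and contains $0$.

**Lemma A.1 (Cut inequality).** *For every state $S$ reached in fewer than $T$ rounds and every $g\in\mathcal G$,*
$$\Phi(S\oplus g)+\Phi(S\oplus(-g))\le2\Phi(S)+2G\sqrt\delta .$$

*Proof.* Write $S=(V,\theta)$, $V^\pm=\{w\in V:\pm\langle w,g\rangle\ge0\}$ and $V^0=V^+\cap V^-$. Clearly $\max(h_{V^+},h_{V^-})=h_V$.

We also have $\min(h_{V^+},h_{V^-})=h_{V^0}$. The inequality "$\ge$" follows from inclusion. For "$\le$", the segment joining a maximizer in $V^+$ to a maximizer in $V^-$ meets $V^0$, and the linear objective there is at least the smaller endpoint value.

Hence $f_\pm=h_{V^\pm}-h_{V^0}$ satisfy
$$h_V=h_{V^0}+f_++f_-,\qquad0\le f_\pm\le h_K.$$
Since $h_{V^0}$ is invariant under translation by $\pm g$,
$$\Phi(S\oplus(\pm g))=\mathbb E\,h_{V^0}(\theta+\xi)+\mathbb E f_\pm(\theta+\xi\pm g).$$

Split the last expectation according to whether $\nu(\xi)\le2\nu(\xi\pm g)$. The part where this holds is at most
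$$2\int f_\pm(\theta+z\pm g)\,\nu(z\pm g)\,dz=2\,\mathbb Ef_\pm(\theta+\xi).$$
The other part is at most $G\sqrt\delta$. This follows from Cauchy–Schwarz, because $h_K$ is subadditive and $\theta\pm g$ is a sum of at most $T$ elements of $\mathcal G$. Adding the bounds for the two signs gives the claim. ∎

### A.2 From the Potential to the Loss

**Lemma A.2.** *Suppose that for every run there is a vector $w^\star\in K$, possibly depending on the run, with $\langle w^\star,g_t(I_t,y_t)\rangle\ge\ell_t$ for all $t\le T$. Then*
$$\mathbb EL_T\le\mathbb E\,h_K(\xi)+1+TG\sqrt\delta .$$

*Proof.* Let $\pi$ and $\rho$ range over distributions on $[k]$. The minimax theorem and Lemma A.1 give
$$
\min_\pi\max_\rho\pi^\top M_t\rho=\max_\rho\min_\pi\pi^\top M_t\rho\le\max_\rho\rho^\top M_t\rho\le\Phi(S_{t-1})+G\sqrt\delta .
$$
Using $\widehat M_t$ in place of $M_t$ loses at most twice the largest entrywise error. The label $y_t$ does not depend on the draw of $I_t$, so
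$$\mathbb E\Phi(S_t)\le\mathbb E\Phi(S_{t-1})+G\sqrt\delta+\frac1{2t^2}.$$
Sum over $t$, using $\Phi(S_0)=\mathbb Eh_K(\xi)$ and $\sum_t1/(2t^2)\le1$.

It remains to compare $\Phi(S_T)$ with $L_T$. Fix a run and write $S_T=(V_T,\theta_T)$. Since every $\ell_t\ge0$, we have $w^\star\in V_T$. The noise in the definition of $\Phi$ is integrated with the state held fixed. Therefore
$$\Phi(S_T)\ge\mathbb E_\xi\langle w^\star,\theta_T+\xi\rangle=\langle w^\star,\theta_T\rangle\ge L_T.\qquad∎$$

## B Proof of Theorem 5.1

### B.1 Dyadic Coefficients

For a Lipschitz function $f$ on $[0,1]$ whose derivative has a version of bounded variation, put
$$\|f\|_*=\max\{\|f\|_\infty,\ \|f'\|_\infty,\ \mathrm{TV}(f')\}.$$
The level-$0$ coefficients of $f$ are $f(0)$ and $f(1)$. For $r\geq1$ and $h=2^{-r}$, the coefficient of the tent on $[u,u+2h]$ is $f(u+h)-\frac12(f(u)+f(u+2h))$. By induction on $J$, the expansion through level $J$ is the piecewise linear interpolant of $f$ at the multiples of $2^{-J}$.

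**Lemma B.1.** *The level-$r$ coefficients of $f$ have $\ell_1$ norm at most $2^{1-r}\|f\|_*$.*

*Proof.* The case $r=0$ is immediate. For $r\ge1$, the coefficient on $[u,u+2h]$ equals
$$\frac12\int_0^h\bigl(f'(u+z)-f'(u+h+z)\bigr)\,dz.$$
For fixed $z$, the intervals $[u+z,u+h+z]$ of different tents are disjoint. So the absolute values of the coefficients sum to at most $\frac h2\mathrm{TV}(f')$. ∎

**Lemma B.2.** *Let $1\le p\le2$ and $0\le\alpha<\beta\le1$. Then $f(z)=|z-\alpha|^p-|z-\beta|^p$ satisfies $\|f\|_*\le8(\beta-\alpha)^{p-1}$.*

*Proof.* First, $\|f\|_\infty\le p(\beta-\alpha)\le2(\beta-\alpha)^{p-1}$. For $p=1$ we have $f'=2\cdot\mathbf 1_{(\alpha,\beta)}$, and the claim follows.

For $p>1$, the derivative $f'$ is continuous and nonnegative. Away from $\alpha$ and $\beta$,
$$f''(z)=p(p-1)\bigl(|z-\alpha|^{p-2}-|z-\beta|^{p-2}\bigr).$$
Since $p\le2$, the function $f'$ is nondecreasing up to $(\alpha+\beta)/2$ and nonincreasing afterwards. Its maximum is $2p((\beta-\alpha)/2)^{p-1}\le4(\beta-\alpha)^{p-1}$. Its total variation is at most twice this maximum. ∎

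### B.2 The Comparator

Write $D_i(q)=\|q-x_i\|_p$. We assign to each block $b$ a function $F^b(q)=\sum_{c=1}^df^b_c(q_c)$ such that
$$\max_c\|f^b_c\|_*\le16,\qquad\sum_c\|f^b_c\|_*\le16m, \tag{2}$$
and
$$\sum_ba_b(i,j)F^b(q)\ge D_i(q)-D_j(q)\quad\text{whenever }D_i(q)\ge D_j(q). \tag{3}$$

*Case $p=1$.* Take $F^i=D_i$. Each summand has $\|\cdot\|_*\le2$ and $m=d$, so (2) holds. Condition (3) holds with equality.

*Case $1<p\le2$.* For $i<j$, let $\Delta=\|x_i-x_j\|_p$ and
$$F^{\{i,j\}}=(2/\Delta)^{p-1}(D_i^p-D_j^p),$$
with $F^{\{i,j\}}=0$ if $\Delta=0$. By Lemma B.2, the $c$-th summand has $\|\cdot\|_*\le16(|x_{i,c}-x_{j,c}|/\Delta)^{p-1}$. Each of these bounds is at most $16$. By Hölder's inequality, their sum is at most $16d^{1/p}$. This proves (2).

For (3), take $i,j$ in either order with $D_i\ge D_j$. The triangle inequality gives $D_i\ge\Delta/2$. Hence
$$D_i^p-D_j^p\ge D_i^{p-1}(D_i-D_j)\ge(\Delta/2)^{p-1}(D_i-D_j).$$

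Now let block $b$ of $w^\star$ hold the coefficients of $f^b_1,\dots,f^b_d$, and set its $t$-th slack coordinate to $\operatorname{sgn}(y_t-I_t)\,32m/t^2$. Lemma B.1 and (2) imply (1), so $w^\star\in K$.

By (2), rounding $q_t$ changes each $F^b$ by at most $16m/t^2$. The vector $a(I_t,y_t)$ has at most two nonzero entries, each equal to $\pm1$. So for $I_t\ne y_t$,
$$
\langle w^\star,g_t(I_t,y_t)\rangle=\sum_ba_b(I_t,y_t)F^b(\bar q_t)+\frac{32m}{t^2}\ge\sum_ba_b(I_t,y_t)F^b(q_t)\ge\ell_t .
$$
For $I_t=y_t$, both $g_t(I_t,y_t)$ and $\ell_t$ vanish. Thus Lemma A.2 applies.

### B.3 The Initial Potential

Both choices of $Z$ satisfy $\Pr[|Z|>z]\le4e^{-z}$ for $z\geq0$. Hence $\mathbb E(|Z|-\tau)_+\le4e^{-\tau}$ for $\tau\ge0$. If $\|v\|_\infty\le1$ and $\|v\|_1\le m$, then
$$\sum_ev_eZ_e\le m\tau+\sum_e(|Z_e|-\tau)_+.$$
Level $r$ of a block has at most $d2^{r+1}$ coordinates. Taking $\tau=\log(d2^{r+1}/m)$ at that level gives
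$$
\mathbb Eh_K(\xi)\le32\lambda nm\sum_{r\ge0}2^{-r/2}\Bigl(4+\log\frac{d2^{r+1}}m\Bigr)+\sum_{t\ge1}\frac{32\lambda m}{t^2}\le C\lambda nm\log\frac{2d}m .
$$
Substituting the values of $n$ and $m$ yields $\mathbb Eh_K(\xi)\le C\lambda W$.

We also need two crude bounds. The coordinatewise constraints in (1), Minkowski's inequality and $2^{J_T}\le2T^2$ give
$$\sup_{g\in\mathcal G}h_K(g)\le160d,\qquad\bigl(\mathbb Eh_K(\xi)^2\bigr)^{1/2}\le Cnd\lambda T. \tag{4}$$
In particular, $G\le Ck^2d\lambda T$.

### B.4 Concluding the Proof

Let $b_e$ denote the noise scale of coordinate $e$. A vector $g\in\mathcal G$ has $\ell_1$ mass at most $2d$ at each level and at most $1$ on the slack coordinates. Its entries lie in $[-1,1]$.

*Laplace noise.* For every $z$,
$$
\Bigl|\log\frac{\nu(z)}{\nu(z+g)}\Bigr|\le\sum_e\frac{|g_e|}{b_e}\le\frac{2d\sum_{r\ge0}2^{-r/2}+1}{16d}<\frac12<\log2 .
$$
So $\delta=0$, and Lemma A.2 gives the bound in (a).

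*Gaussian noise.* The variable $\log(\nu(\xi)/\nu(\xi+g))$ is normal with mean $\sigma^2/2$ and variance
$$\sigma^2=\sum_e\frac{g_e^2}{b_e^2}\le\frac{5d}{\lambda^2}=\frac1{80\log(kdT)}.$$
Since $\log2-\sigma^2/2\ge1/2$, the Gaussian tail bound gives $\delta\le(kdT)^{-10}$. Hence $TG\sqrt\delta\le C\lambda$, and Lemma A.2 gives the bound in (b).

*Running time.* In round $t$, the retained factors of $K$ have $O(ndt^2)$ coordinates. One sample of an entry of $M_t$ is the value of a linear program with constraints (1) and at most $t$ cuts. The cuts have rational coefficients of $O(\log2t)$ bits.

Since $K$ is symmetric, $|h_V(\theta+\xi)-h_V(\theta)|\le h_K(\xi)$. By (4), with $t$ in place of $T$, a sample has standard deviation $O(nd\lambda t)$. So polynomially many samples make the expected error of each entry at most $1/(8k^2t^2)$. The value of the program is Lipschitz in $\xi$ with a polynomial constant, so generating the noise to polynomially many bits adds at most the same error. This meets the requirement of line 2. Line 3 is one more linear program. ∎

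## C Proof of Theorem 5.2

For $p>2$, the normalization of Appendix B.2 is too large far from the centers. We therefore localize it to cubes of all sizes.

**Cubes.** Let $\mathcal Q_0=\{[0,1]^d\}$. For $s\ge1$, take the grid of half-open cubes of side $2^{-s}$ and shift it by $2^{-s}\frac u{d+1}(1,\dots,1)$ for $u=0,\dots,d$, as in [11]. Let $\mathcal Q_s$ consist of the resulting cubes that meet $[0,1]^d$. Each point lies in at most $d+1$ of them, and $\log|\mathcal Q_s|\le Cd(s+1)$.

Put $\rho_s=2^{-s}/(2d+2)$. For $s\ge1$ and $x\in[0,1]^d$, some cube of $\mathcal Q_s$ contains the open $\ell_\infty$ ball of radius $\rho_s$ around $x$. Indeed, each coordinate of $x$ is at distance less than $\rho_s$ from the walls of at most one shift, so one of the $d+1$ shifts works.

**Local functions.** Fix $i<j$ and let $\Delta=\|x_i-x_j\|_p$. Let $Q_0=[0,1]^d$, and for $s\ge1$ let $Q_s$ be a cube as above for $x=x_i$. Call $s$ *admissible* if $s=0$ or $\rho_s>\Delta/2$. For admissible $s$, define
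$$F_s=(2/\rho_s)^{p-1}(D_i^p-D_j^p)\,\mathbf 1_{Q_s},$$
and set $F_s=0$ otherwise. Each $F_s$ is either zero or has the sign of $D_i-D_j$. We claim that
$$\Bigl|\sum_{s\le J_t}F_s(q)\Bigr|\ge|D_i(q)-D_j(q)|-t^{-2}. \tag{5}$$

Let $D=\max(D_i,D_j)\ge\Delta/2$, and note that $|D_i^p-D_j^p|\ge D^{p-1}|D_i-D_j|$. The case $D=0$ is trivial, and if $D\ge\rho_0/2$, the term $F_0$ suffices. Otherwise choose $s\ge1$ with $\rho_s/2\le D<\rho_s$. Then $s$ is admissible and $q\in Q_s$, so $|F_s(q)|\ge|D_i-D_j|$. This proves (5) if $s\le J_t$. If $s>J_t$, then $|D_i-D_j|\le D\le t^{-2}$, and (5) holds as well.

For admissible $s$, rescale $Q_s$ to the unit cube. The coordinates $\alpha_c$ of $x_i$ then lie in $[0,1]$, and the coordinates $\beta_c$ of $x_j$ lie in $[-1,2]$. On $Q_s$ we have $F_s=\sum_cf_c(z_c)$, where
$$f_c(z)=(4d+4)^{p-1}2^{-s}\bigl(|z-\alpha_c|^p-|z-\beta_c|^p\bigr).$$
Each of the two powers is convex, is at most $2^p$, and has derivative at most $p2^{p-1}$ in absolute value. Hence $\|f_c\|_*\le A2^{-s}$, where $A=\lceil p2^{p+1}(4d+4)^{p-1}\rceil$.

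**The instance of `PVS`.** Use one copy of the feature space for each pair $\{i,j\}$, each scale $s$ and each cube of $\mathcal Q_s$.

- *Vectors.* For $i<j$, consider each $s\le J_t$ and each cube of $\mathcal Q_s$ containing $q_t$. In the corresponding copy, $g_t(i,j)$ holds $\phi$ of the local coordinates of $q_t$, rounded down to multiples of $2^{-J_t}$. Its $t$-th slack entry is $1$, and all other entries are zero. Set $g_t(j,i)=-g_t(i,j)$ and $g_t(i,i)=0$.
- *Hypotheses.* For each pair, scale $s$ and level $r$, the coefficients over all cubes together have $\ell_1$ norm at most $2dA2^{-s-r}$. The $t$-th slack coordinate has absolute value at most $3dA/t^2$.
- *Noise.* The coordinates are independent Laplace variables. Their scale is $\lambda2^{(s+r)/2}$, or $\lambda$ on slack coordinates, where $\lambda=40d^2$.

As before, the analysis retains only $s,r\le J_T$ and the first $T$ slack coordinates.

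**Loss.** For each pair and scale, let $w^\star$ hold the coefficients of $F_s$ on $Q_s$ and zero on the other cubes. Set its slack coordinates to $\operatorname{sgn}(y_t-I_t)\,3dA/t^2$. Lemma B.1 gives $w^\star\in K$. The rounding error in round $t$ is at most $\sum_sdA2^{-s}t^{-2}\le2dA/t^2$. Together with (5), this verifies the hypothesis of Lemma A.2.

Next,
$$\sum_e\frac{|g_e|}{b_e}\le\frac{d(d+1)\bigl(\sum_{r\ge0}2^{-r/2}\bigr)^2+1}{40d^2}<\log2,$$
so $\delta=0$. The maximum of $N$ independent standard exponential variables has mean at most $1+\log N$ and variance at most $2$. Therefore
$$
\mathbb Eh_K(\xi)\le Ck^2dA\lambda\sum_{s,r\ge0}2^{-(s+r)/2}\bigl(d(s+1)+r\bigr)+CdA\lambda\le C_pk^2d^{p+3}.
$$

**Running time.** In round $t$, only the factors with $s,r\le J_t$ matter. In each, only $\mathrm{poly}(d,t)$ coordinates have been nonzero in a comparison vector. The other $N$ coordinates are constrained only by the $\ell_1$ bound. They can be merged into one variable whose objective coefficient is their largest $|\xi_e|$.

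This maximum has distribution function $(1-e^{-z/b})^N$, where $b$ is the noise scale and $N$ has $\mathrm{poly}(d,\log2t)$ bits. It can be sampled by inversion. Each linear program thus has polynomial size. The moment bounds above give polynomial variance, and the argument of Appendix B.4 applies. ∎

## D Proof of Theorem 5.3

For $r\ge1$, let $\mathcal N_r$ be a $2^{-r}$-net of the unit ball. By the volume bound, we may take $|\mathcal N_r|\le(1+2^{r+1})^d\le2^{d(r+2)}$.

An *expert* is a pair $(r,z)$ with $z\in\mathcal N_r^k$. Its initial weight is $2^{-r}|\mathcal N_r|^{-k}$, so the weights sum to one. The expert *rejects* label $i$ at $q$ if
$$\|q-z_i\|-\min_j\|q-z_j\|>2^{1-r}.$$

Let $R_t(i)$ be the total weight of the experts rejecting $i$ at $q_t$. The learner guesses a minimizer $I_t$ of $R_t$. Following [5], it deletes the experts that reject $y_t$ and doubles the weights of the remaining experts that reject $I_t$. The total weight changes by at most $R_t(I_t)-R_t(y_t)\le0$, so it never exceeds one.

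Fix $r$ and choose $z$ with $\|z_i-x_i\|\le2^{-r}$ for all $i$. Excess distances under $z$ and under $x$ differ by at most $2^{1-r}$. Hence $(r,z)$ never rejects $y_t$, and it rejects $I_t$ whenever $\ell_t>2^{2-r}$. Its weight stays at most one, so
$$\#\{t:\ell_t>2^{2-r}\}\le r+kd(r+2).$$
This proves the second claim. Since $\ell_t\le2$,
$$L_T\le\sum_{r\ge2}2^{3-r}\bigl(r+kd(r+2)\bigr)=12+20kd\le26kd.\qquad∎$$

For a finite implementation with known $T$, keep only the scales $r\le\lceil\log_2T\rceil+2$. This adds at most one to the bound.

## E Proof of Theorem 5.4

In both parts we group the labels into $\lfloor k/2\rfloor$ pairs. The two centers of a pair share an *address* $u$ in their first coordinates, and different pairs have different addresses. If $k$ is odd, the remaining center has an address of its own. Each pair receives an independent uniform vector $\sigma\in\{\pm1\}^n$. It suffices to bound the loss averaged over these instances.

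**Part (a).** Identify $\{\pm1\}^d$ with the vertices of $[0,1]^d$. The $p$-th power of the distance is then the Hamming distance. Let $n=\lfloor d/8\rfloor$. By Hoeffding's inequality and a union bound, there are $2^{cd}$ addresses in $\{\pm1\}^{d-n}$ with pairwise Hamming distances greater than $n$.

The centers of a pair are $(u,\sigma)$ and $(u,-\sigma)$. For each pair in turn, ask $\lfloor n/16\rfloor$ queries $(u,v)$, with independent uniform $v\in\{\pm1\}^n$. Break ties by a fixed rule. A guess outside the pair is worse than either guess inside it, so we may assume that the learner guesses the sign of $\langle\sigma,v\rangle$. A wrong guess has excess Hamming distance $|\langle\sigma,v\rangle|$.

Consider one query. The earlier queries of its pair divide $\{\pm1\}^n$, according to their labels, into at most $2^{n/16}$ cells. Given all other randomness, the guess depends on $\sigma$ only through its cell. Draw $\sigma'$ uniformly from that cell. The guess has the same expected excess under $\sigma'$ as under $\sigma$, and $v$ is independent of $(\sigma,\sigma')$.

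By Hoeffding's inequality, each $\sigma$ has at most $2^ne^{-n/8}$ vectors $\sigma'$ with $\langle\sigma,\sigma'\rangle>n/2$. So each cell contributes at most $e^{-n/8}$ to the probability of this event. The total is at most $2^{n/16}e^{-n/8}\le1/2$.

Outside this event, $\sigma$ and $\sigma'$ differ in at least $n/4$ coordinates. Write $\langle\sigma,v\rangle=X+Y$ and $\langle\sigma',v\rangle=X-Y$, where $X$ sums over the coordinates on which they agree. For any guess, the two excesses sum to at least $(|Y|-|X|)_+$.

Given $(\sigma,\sigma')$, the variables $X$ and $Y$ are independent. Chebyshev's inequality gives $\Pr[|X|\le\sqrt n]\ge1/4$. The central limit theorem gives $\Pr[|Y|\ge2\sqrt n]\ge c$ for large $n$. So each query has expected excess Hamming distance $\Omega(\sqrt d)$.

Finally, $z\mapsto z^{1/p}$ has derivative at least $d^{1/p-1}/2$ on $(0,d]$. Each of the $\Omega(kd)$ queries therefore costs $\Omega(d^{1/p-1/2})$ in expectation.

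**Part (b).** Let $n=\lceil d/2\rceil$, and use distinct addresses in $\{\pm1\}^{d-n}$. The centers of a pair are $(u,\sigma/2)$ and $(u,0)$. Ask $(u,e_c)$ for $c=1,\dots,n$.

The distance to the first center is $1-\sigma_c/2$, the distance to the second is $1$, and all other distances are $2$. So the correct label is determined by the fresh random sign $\sigma_c$, and every wrong guess costs at least $1/2$. The expected loss is at least $\lfloor k/2\rfloor n/4\ge kd/24$. ∎

## F Proof of Proposition 3.1

We use the following consequence of [12, 13]. If one-way functions exist, there is a polynomial-time computable family $F_a:\{\pm1\}^n\to\{0,1\}$, indexed by $a\in\{\pm1\}^n$, that is pseudorandom. That is, no probabilistic polynomial-time oracle algorithm distinguishes $F_a$, for uniform $a$, from a uniformly random function with non-negligible advantage.

**The norm.** Let $d=2n+1$, $\eta=1/(2d)$ and $\mathcal V=\{(1,a,b):F_a(b)=1\}$. Define
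$$N_d(z)=\max\Bigl\{\|z\|_2,\ \frac{1+\eta}{\sqrt d}\max_{v\in\mathcal V}|\langle v,z\rangle|\Bigr\}.$$
This is a maximum of a norm and seminorms, so it is a norm.

If $v\in\{\pm1\}^d$ and $v_cz_c\le0$ for some $c$, then $\langle v,z\rangle\le\sqrt{d-1}\,\|z\|_2$. Also, $(1+\eta)^2(1-1/d)\le1$. Hence only $v=\pm\operatorname{sgn}(z)$ can raise $N_d(z)$ above $\|z\|_2$, and no $v$ can do so if $z$ has a zero coordinate. Computing $N_d(z)^2$ therefore takes at most one evaluation of $F$.

**The instance.** Let $\tau=1/(2\lceil\sqrt d\rceil)$ and $\rho=\tau\sqrt d\in[1/4,1/2]$. Choose $\beta>0$ with $(1+\beta)^2+n=d(1+\eta/2)^2$. Set
$$x_1=-\tau(0,a,0),\qquad x_2=-\tau(\beta,0,0),\qquad q(b)=\tau(1,0,b).$$
Each of these points has a zero coordinate and Euclidean norm at most one, so it lies in the unit ball of $N_d$. Moreover,
$$N_d(q(b)-x_1)=\rho\,(1+\eta F_a(b)),\qquad N_d(q(b)-x_2)=\rho\,(1+\eta/2).$$
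Thus the label of $q(b)$ is $1+F_a(b)$, and each mistake costs $\rho\eta/2\ge1/(16d)$.

**The reduction.** For large $n$ we have $T\le2^n$. Let $b_1,\dots,b_T$ be the first $T$ strings in lexicographic order. Given an oracle $f$, simulate the learner on the queries $q(b_t)$ with labels $1+f(b_t)$. Accept if it errs in a uniformly chosen round. This takes polynomial time.

For a random function, the acceptance probability is exactly $1/2$. By pseudorandomness, it is at least $1/4$ for $f=F_a$ with uniform $a$, once $n$ is large. So some key $a$ forces at least $T/4$ mistakes in expectation, and $\mathbb EL_T\ge T/(64d)$. ∎
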